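# Timing accuracy of the Forward estimation on log-concave semi-Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an infinite linear semi-Markov chain with log-concave occupancy distributions and non-discriminative observation. Its Forward estimate is known to visit the states in the right order. This paper studies when it visits them. Suppose that each mean occupancy equals the nominal duration, and divide each state probability by that duration. The timing error is then less than 60 times the longest nominal duration, on every score and at every time. For duration-indexed priors that are not all deterministic, both prescriptions are necessary for an error bounded uniformly over scores. On identical events with the right mean, the ordinary Forward estimate skips no state and errs by at most one state. It is exact for binomial and Poisson priors shifted by one, when the nominal duration is an integer.

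## INTRODUCTION

A music score tells an alignment system which events will occur and how long each should last. When the signal cannot separate the events, as in a run of repeated notes, these durations are all the system can use. Cuvillier [1] calls an inference *time-coherent* if, in this situation, it decodes each event exactly during its nominal time interval.

The main result of [1], its Proposition 4, concerns hidden semi-Markov models with log-concave occupancy distributions. It shows that the state distribution increases with time in the likelihood ratio order, so the Forward estimate never moves backward. It does not bound the distance to the nominal position, exclude skipped states, or exhibit a coherent prior.

We keep the hypothesis of log-concavity and address these three questions. Section 2 recalls the model. Section 3 defines the timing error and shows that it can grow like the square root of time when a score mixes two durations. Section 4 first treats identical events. It then proves that a normalization gives a bounded error on all scores with bounded durations and correct means (Theorem 1). No other weighting by nominal durations does so, unless all priors are deterministic (Theorem 2).

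## BACKGROUND & MOTIVATION

### Linear chains and their state probabilities

The chain $(S_t)_{t\ge1}$ visits the states $1,2,\dots$ in turn. The times $X_j$ spent in them are independent, with probability mass functions (pmfs) $d_j$ on $\mathbb N^*=\{1,2,\dots\}$. Let $T_j=X_1+\dots+X_j$ have pmf $g_j$, with $g_0=\delta_0$. Put $D_j(x)=\mathbb P(X_j\ge x)$ for $x\ge1$. All sequences are extended by zero to $\mathbb Z$.

Observation is assumed *non-discriminative* throughout: all states share the same observation probabilities. Posterior and prior state probabilities then coincide [1], and equal

$$F_j(t)=\mathbb P(T_{j-1}<t\le T_j)=g_{j-1}*D_j(t).$$

### Log-concavity and stochastic ordering

A non-negative sequence $p$ is *log-concave* if its support is an interval and $p(x)^2\ge p(x-1)p(x+1)$ for all $x$. We write $p\preceq q$ for the likelihood ratio order: $p(v)q(u)\le p(u)q(v)$ whenever $u<v$.

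**Lemma 1.** The following hold for non-negative, non-zero, summable sequences.

(i) Convolution preserves log-concavity. The order $\preceq$ is transitive, and implies the usual stochastic order on pmfs. If $f$ is log-concave and $p\preceq q$, then $f*p\preceq f*q$. In particular $f\preceq f*q$ if $q$ is supported on $\mathbb N$.

(ii) Let $X$ have a log-concave pmf $d$ on $\mathbb N^*$, with mean $\mu$. Its hazard rate $d/D$ is non-decreasing, $e=D/\mu$ is a log-concave pmf, and $e\preceq d$. The mean $\alpha$ of $e$ satisfies $(\mu+1)/2\le\alpha\le\mu$, and $\mathbb EX^2\le2\mu^2$.

(iii) If $p\preceq q$, $p(t)>0$ and $p(t)\ge q(t)$, then $p\ge q$ on $(-\infty,t]$.

(iv) If $p\preceq q$ and $p$ is non-decreasing on $(-\infty,t]$, then so is $q$.

*Proof.* Part (i) and the monotonicity of the hazard rate are classical [2, 3]. The latter gives both the log-concavity of $e$ and $e\preceq d$, hence $\alpha\le\mu$. The other bounds follow from $\alpha=\mathbb E[X(X+1)]/(2\mu)$. Part (iii) is immediate from the definition.

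For (iv), let $s\le t$. Then $p(s)q(s-1)\le p(s-1)q(s)\le p(s)q(s)$, which suffices if $p(s)>0$. Otherwise $p$ vanishes on $(-\infty,s]$, and so does $q$ by stochastic ordering. ∎

We also use the following identity. If $g=p_1*\dots*p_n$ and $r_i$ is the convolution of all factors but $p_i$, then

$$t\,g(t)=\sum_i\sum_x x\,p_i(x)\,r_i(t-x).\tag{1}$$

## A QUANTITATIVE CRITERION OF COHERENCY

### Timing error

A *score* is an infinite sequence of nominal durations $l_j\ge1$. Put $L_j=l_1+\dots+l_j$ and $L_0=0$. A *duration model* is a family of pmfs $(d_l)_{l\in\Lambda}$. It assigns the pmf $d_{l_j}$ to state $j$.

**Definition 1.** Given positive weights $w(l)$, the estimate $\hat s_t$ is the smallest $j$ maximizing $w(l_j)F_j(t)$. The *Forward estimation* uses $w=1$. The *normalized Forward estimation* uses $w(l)=1/l$. The *timing error* $\mathrm{Err}(t)$ is the distance from $t$ to the interval $[L_{\hat s_t-1},L_{\hat s_t}]$.

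The criterion of [1] requires $\hat s_t=j$ whenever $L_{j-1}<t\le L_j$. We call this *exact coherency*. It implies $\mathrm{Err}\equiv0$.

### Failure on mixed durations

We begin with two obstructions. Neither needs log-concavity.

**Proposition 1.** Consider a duration model with finite variances, and any weights.

(a) If $d_l$ has mean $\mu$, then $\hat s_t/t\to1/\mu$ on the constant score $l,l,\dots$

(b) Let $d_a,d_b$ have means $a,b$. Suppose that the support of $d_a$ contains two consecutive integers, and let $\sigma^2$ be its variance. Suppose that $\kappa=aw(a)/(bw(b))\neq1$, and fix $0<c<\sqrt{2|\ln\kappa|}$. For all large $n$, the score made of $n$ durations $a$ followed by durations $b$ satisfies

$$\sup_t\mathrm{Err}(t)\ge c\sigma\sqrt n-1.$$

*Proof.* (a) We have $\mathbb P(S_t\le j)=\mathbb P(T_j\ge t)$. By Chebyshev's inequality, $\mathbb P(|S_t-t/\mu|\le K\sqrt t)\ge1/2$ for some $K$ and all large $t$. So $\max_jF_j(t)$ is at least a constant times $t^{-1/2}$. The same inequality gives $\mathbb P(|S_t-t/\mu|>\varepsilon t)=O(1/t)$ for each $\varepsilon>0$. Hence $|\hat s_t-t/\mu|\le\varepsilon t$ for large $t$.

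(b) Put $\gamma_n=\sigma\sqrt{2\pi n}$. Gnedenko's local limit theorem [4] states that

$$\sup_x\big|\gamma_n\,d_a^{*n}(x)-e^{-(x-na)^2/(2n\sigma^2)}\big|\to0.$$

Let $t_n=\lfloor na\pm c\sigma\sqrt n\rfloor$. For either sign, dominated convergence gives

$$\gamma_nF_n(t_n)\to ae^{-c^2/2},\qquad\gamma_nF_{n+1}(t_n)\to be^{-c^2/2}.$$

Moreover $F_i\le l_i\max g_{i-1}$, and $\max g_i$ is non-increasing in $i$.

If $\kappa>1$, take the plus sign. We have $\gamma_nF_i\le b+o(1)$ uniformly in $i>n$, while $aw(a)e^{-c^2/2}>bw(b)$. So $\hat s_{t_n}\le n$.

If $\kappa<1$, take the minus sign. Choose $\varepsilon>0$ with $aw(a)/\sqrt{1-\varepsilon}<bw(b)e^{-c^2/2}$, and put $n'=\lfloor(1-\varepsilon)n\rfloor$. For $n'<i\le n$ we have $\gamma_nF_i\le a/\sqrt{1-\varepsilon}+o(1)$. For $i\le n'$ we have $F_i(t_n)\le\mathbb P(T_{n'}\ge t_n)=O(1/n)$. So $\hat s_{t_n}\ge n+1$.

In both cases $\mathrm{Err}(t_n)\ge c\sigma\sqrt n-1$. ∎

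For the Forward estimation, $\kappa=a/b$. Long events collect more probability than short ones, and the estimate is drawn towards them. The normalization removes this effect.

## COHERENCY OF THE NORMALIZED FORWARD ESTIMATION

Until Theorem 2, each $d_j$ is log-concave with mean $l_j$, and $\hat s_t$ is the normalized estimate. Put $e_j=D_j/l_j$ and $f_j=F_j/l_j=g_{j-1}*e_j$. For $i>j$, Lemma 1 gives

$$e_j\preceq d_j\preceq d_j*\dots*d_{i-1}*e_i,\qquad\text{hence}\qquad f_j\preceq f_i.\tag{2}$$

This is Proposition 4 of [1]. By Lemma 1(iii),

$$\hat s_t=j\quad\Longrightarrow\quad f_j(s)\ge f_i(s)\ \text{ for all } i>j,\ s\le t.\tag{3}$$

In particular $\hat s_t$ is non-decreasing.

### Rise and fall of a convolution

The estimate is a mode in the state variable. We will control it through two auxiliary bounds in the time variable. In both, $p_1,\dots,p_n$ are log-concave pmfs on $\mathbb N^*$ with means $\mu_i$. We put $M=\sum\mu_i$ and define $g$ and $r_i$ as in (1).

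**Lemma 2.** If $g(t+1)<g(t)$, then $t\ge M-\max_i\mu_i$.

*Proof.* If $g(t+1)=0$, then $t$ is the top of the support and $t\ge M$. So let $g(t+1)>0$.

Conditioning every $p_i$ on $[1,K]$, for large $K$, preserves $g(t+1)/g(t)$, and the means converge as $K\to\infty$. We may thus assume finite supports. Next multiply each $p_i(x)$ by $\theta^x$, where $\theta=g(t)/g(t+1)>1$, and renormalize. No mean decreases, so neither does $M-\max_i\mu_i=\min_k\sum_{i\ne k}\mu_i$. It therefore suffices to prove the bound when $g(t+1)=g(t)>0$.

Let $Y_i$ have pmf $p_i$, and put

$$Z_i(x)=\sum_{u>x}(u-\mu_i)p_i(u)\ge0.$$

This function vanishes outside the support of $p_i$, and $Z_i(x)-Z_i(x-1)=(\mu_i-x)p_i(x)$. On the support, define the Stein kernel $\tau_i=Z_i/p_i$. If $x$ and $x+1$ are in the support and $\rho=p_i(x+1)/p_i(x)$, then

$$\tau_i(x+1)-\tau_i(x)=\mu_i-x-1+(1-\rho)\frac{Z_i(x)}{p_i(x+1)}\le\mu_i-1.$$

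The inequality is clear for $\rho\ge1$. For $\rho<1$, log-concavity gives $(1-\rho)\mathbb P(Y_i>x)\le p_i(x+1)$. The non-decreasing hazard rate gives $\mathbb E[Y_i-x\mid Y_i>x]\le\mu_i$, that is, $Z_i(x)\le x\,\mathbb P(Y_i>x)$. These two bounds prove the inequality.

With $\mu=\max_i\mu_i$, the function $u_i(x)=(\mu-1)x-\tau_i(x)$ is therefore non-decreasing on the support. Put $v_i(x)=r_i(t+1-x)-r_i(t-x)$. Since $r_i$ is unimodal, $v_i$ is first non-positive and then non-negative. Also $\sum_xp_iv_i=g(t+1)-g(t)=0$. Hence $\sum_xu_ip_iv_i\ge0$.

Identity (1) and a summation by parts give

$$\sum_{i,x}x\,p_i(x)v_i(x)=(t+1)g(t+1)-tg(t)=g(t),$$

$$\sum_{i,x}Z_i(x)v_i(x)=\sum_{i,x}(\mu_i-x)p_i(x)r_i(t+1-x)=(M-t-1)g(t).$$

So $(\mu-1)-(M-t-1)\ge0$. ∎

**Lemma 3.** Let $y$ be a log-concave pmf on $\mathbb N^*$ with mean $\eta$, such that $p_i\preceq y$ for all $i$. If $g$ is non-decreasing on $(-\infty,t]$, then $t\le M+\eta$.

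*Proof.* Let $G=g*y$. Omitting one of its $n+1$ factors leaves $g$ or some $r_i*y\succeq g$. By Lemma 1(iv), each such remainder $R$ is non-decreasing on $(-\infty,t]$. If $Y$ follows the omitted factor, then $Y$ and $R(t-Y)$ have non-positive covariance, so $\mathbb E[YR(t-Y)]\le G(t)\,\mathbb EY$. By (1), $tG(t)\le(M+\eta)G(t)$. This suffices if $G(t)>0$.

If $G(t)=0$, let $x\le\eta$ be the least point of the support of $y$. Then $g(t-x)=0$, so $g$ vanishes on $(-\infty,t-x]$ and $t-x<M$. ∎

### The case of identical events

When all nominal durations are equal, the normalization has no effect. The next two propositions thus concern the ordinary Forward estimation.

**Proposition 2.** If all $d_j$ equal one log-concave pmf $d$ with mean $l$, then for all $t\ge1$,

$$\hat s_{t+1}-\hat s_t\in\{0,1\}\qquad\text{and}\qquad\big|\hat s_t-\lceil t/l\rceil\big|\le1.$$

*Proof.* Let $\hat s_t=j$. Convolving (3) with $d$, which is supported on $\mathbb N^*$, gives $F_{j+1}(t+1)\ge F_{i+1}(t+1)$ for all $i>j$. This proves the first claim. For the second, we show that $(j-2)l<t\le(j+1)l$.

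*Lower bound.* We may assume $j\ge2$. Put $H=d^{*(j-2)}*D*D$. Since $D(x+1)-D(x)=\delta_0(x)-d(x)$,

$$H(t+1)-H(t)=F_{j-1}(t)-F_j(t)<0.$$

The pmf $H/l^2$ has $j-2$ factors of mean $l$ and two factors of mean $\alpha\in[(l+1)/2,l]$. Lemma 2 yields $t\ge(j-2)l+2\alpha-l>(j-2)l$.

*Upper bound.* Put $c=F_{j+1}(t)$. If $c=0$, then $t$ lies below the support of $F_{j+1}$, because $F_j(t)>0$. So $t\le j\min\operatorname{supp}d\le jl$.

Let $c>0$, let $X$ have pmf $d$, and put $r(x)=F_j(t-x)$. This function is unimodal and $r(0)\ge c=\mathbb E\,r(X)$. On $\mathbb N$, the difference $r-c$ is thus first non-negative and then negative. It follows that $\mathbb E[Xr(X)]\le lc$.

Write $\tilde d(x)=xd(x)$ and $\tilde D(x)=xD(x)$. As $D\preceq d$,

$$(\tilde d*D-d*\tilde D)(s)=\sum_{u+v=s,\ u>v}(u-v)\big(d(u)D(v)-d(v)D(u)\big)\ge0.$$

Identity (1), applied to $F_{j+1}=d^{*j}*D$, now gives

$$tc=j\,(\tilde d*F_j)(t)+(d^{*j}*\tilde D)(t)\le(j+1)\,\mathbb E[Xr(X)]\le(j+1)lc.\qquad∎$$

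An error of one state does occur. Let $X=k+G$, where $G$ is geometric on $\mathbb N^*$ with mean $k+2$, so that $l=2k+2$. For $k<t\le l$ only states 1 and 2 are possible, and $F_1(t)=(1-\frac1{k+2})^{t-k-1}$. For $k=2$ we get $F_1(6)=27/64$, so $\hat s_6=2$ instead of 1. As $k\to\infty$, the first switch comes early by $(1-\ln2+o(1))\,l/2$.

### Exact coherency of binomial and Poisson distributions

Suitable priors remove the remaining error. We use two classical facts.

- Every mode of a sum $R$ of independent Bernoulli variables is $\lfloor\mathbb ER\rfloor$ or $\lceil\mathbb ER\rceil$ (Darroch [5]).
- If the mean of a binomial distribution is an integer, it is a median [6].

**Proposition 3.** Let $N\ge l\ge2$ be integers. Suppose that all $X_j-1$ follow the binomial law with $N$ trials and mean $l-1$, or that all follow the Poisson law with mean $l-1$. Then $\hat s_t=\lceil t/l\rceil$ for all $t\ge1$.

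*Proof.* Put

$$\Delta_j(t)=F_j(t)-F_{j+1}(t)=\mathbb P(T_{j-1}<t)-2\mathbb P(T_j<t)+\mathbb P(T_{j+1}<t).$$

It suffices to prove $\Delta_j(jl)\ge0>\Delta_j(jl+1)$ for every $j$. Indeed $F_j(jl)\ge\mathbb P(T_j=jl)>0$, so (2) and Lemma 1(iii) then give $F_j(t)\ge F_{j+1}(t)$ for $t\le jl$. They also show that $j$ is not a maximizer for $t>jl$.

Consider the binomial case. Put $p=(l-1)/N$, $M=jN$ and $\nu=Mp=j(l-1)$. Let $B_n$ be binomial with parameters $n,p$, so that $T_j$ is distributed as $j+B_M$.

*Time $jl+1$.* Put $\varphi(n)=\mathbb P(B_n=\nu)$, with $\varphi(n)=0$ for $n<\nu$. For $n>\nu$, the ratio $\varphi(n-1)/\varphi(n)=(1-\nu/n)/(1-p)$ is concave in $n$ and equals 1 at $n=M$. If $M-s>\nu$, its product over $M-s\le n\le M+s$ is at most 1, by the inequality of arithmetic and geometric means. Hence

$$\varphi(M-1-s)\le\varphi(M+s)\qquad(s\ge0),\tag{4}$$

the left side being zero in the remaining cases. Since $\mathbb P(B_n\le\nu)-\mathbb P(B_{n+1}\le\nu)=p\varphi(n)$,

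$$\begin{aligned}\Delta_j(jl+1)&=\mathbb P(B_{M-N}\le\nu+1)-2\mathbb P(B_M\le\nu)+\mathbb P(B_{M+N}\le\nu-1)\\&=p\sum_{s=0}^{N-1}\big[\varphi(M-1-s)-\varphi(M+s)\big]+\frac{(M-N)p}{\nu+1}\varphi(M-N-1)-\varphi(M+N).\end{aligned}$$

By (4),

$$\Delta_j(jl+1)\le-\frac{\varphi(M+N)}{\nu+1}<0.\tag{5}$$

*Time $jl$.* Put $\Phi(x)=\mathbb P(T_j<x)$. The pmf of $T_j$ is non-decreasing up to $jl$, so $\Phi$ is convex on the integers $x\le jl$. Jensen's inequality gives $\mathbb P(T_{j+1}<jl)\ge\Phi(jl-l)$.

Next we show that $\mathbb P(T_{j-1}<jl)\ge\Phi(jl+l)$, by an averaging argument in the manner of Hoeffding [7]. Write the constant $l-1$ as a sum of $N$ Bernoulli variables with parameters 0 or 1. This parameter vector majorizes $(p,\dots,p)$. The latter is therefore reached by finitely many steps, each moving two parameters closer while keeping their sum. These steps turn $T_{j-1}+l$ into $T_j$.

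Let $K=jl+l$. A step that raises the product of the two parameters by $\varepsilon\ge0$ changes the probability that the total is at least $K$ by

$$\varepsilon\,[\mathbb P(R=K-2)-\mathbb P(R=K-1)],$$

where $R$ is the sum of all other terms. As $\mathbb ER\le jl\le K-2$, Darroch's theorem makes this change non-negative. This proves the claim.

With $\beta$ the pmf of $B_M$, we obtain

$$\Delta_j(jl)\ge\Phi(jl+l)-2\Phi(jl)+\Phi(jl-l)=\sum_{s=0}^{l-1}c_s,\qquad c_s=\beta(\nu+s)-\beta(\nu-1-s).$$

Put $Q=M-\nu$. For $0\le s\le\min(\nu-1,Q)$,

$$\frac{\beta(\nu+s)}{\beta(\nu-1-s)}=\Big(1+\frac1Q\Big)\prod_{u=1}^s\frac{(1+1/Q)^2-u^2/Q^2}{1-u^2/\nu^2}.$$

If $Q\ge\nu$, every factor is at least 1, and $c_s\ge0$ trivially for $s\ge\nu$. So all $c_s$ are non-negative.

If $Q<\nu$, the factors are at least 1 up to some index and less than 1 afterwards, while $c_s\le0$ for $s>Q$. So $(c_s)$ is first non-negative and then non-positive. Its total is $2\mathbb P(B_M\ge\nu)-1\ge0$, hence all its partial sums are non-negative.

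In both cases $\Delta_j(jl)\ge0$. The Poisson case follows by letting $N\to\infty$ with $j$ fixed, since the upper bound in (5) has a strictly negative limit. ∎

### Extension to arbitrary scores

The state after $j$ may now be much shorter than $j$. For the upper bound we therefore compare $j$ with a state several long durations ahead.

**Theorem 1.** Suppose that each $d_j$ is log-concave with mean $l_j\le\lambda$. The normalized Forward estimate is non-decreasing, and for all $t\ge1$,

$$\hat s_t=j\quad\Longrightarrow\quad L_{j-1}-2\lambda<t<L_{j-1}+60\lambda.$$

In particular $\mathrm{Err}(t)<60\lambda$.

*Proof.* Monotonicity follows from (3). Let $\hat s_t=j$.

*Lower bound.* We may assume $j\ge3$. We have

$$g_{j-2}*e_{j-1}(t)=f_{j-1}(t)<f_j(t)=g_{j-2}*(d_{j-1}*e_j)(t).$$

By (2), $e_{j-1}$ is stochastically smaller than $d_{j-1}*e_j$. So $g_{j-2}$ cannot be non-decreasing on $(-\infty,t]$. Lemma 2 gives $t>L_{j-2}-\lambda\ge L_{j-1}-2\lambda$.

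*Upper bound, step 1: a common majorant.* Put $x_0=\lceil18\lambda\rceil$ and $\rho=1-1/(12\lambda)$. Let $y(x)=(1-\rho)\rho^{x-x_0}$ for $x\ge x_0$. This pmf is log-concave, with mean $\eta=x_0+12\lambda-1<30\lambda$. A non-negative sequence $p$ satisfies $p\preceq y$ as soon as

$$p(x+1)\le\rho\,p(x)\qquad\text{for all }x\ge x_0.\tag{6}$$

Every $d_i$ satisfies (6). Otherwise log-concavity would give $d_i(u+1)\ge\rho\,d_i(u)$ for all $u\le x_0$. With $s=\lfloor4\lambda\rfloor$, Markov's inequality gives $\mathbb P(X_i>s)<1/4$. But then

$$\mathbb P(s<X_i\le2s)\ge\rho^s\,\mathbb P(X_i\le s)\ge\tfrac23\cdot\tfrac34,$$

a contradiction.

*Step 2: a later state.* Let $\alpha_i\in[l_i/2,l_i]$ be the mean of $e_i$. For $i\ge j$, put $m_i=l_j+\dots+l_{i-1}+\alpha_i$. Then $m_j\le\lambda$ and $1\le m_{i+1}-m_i\le3\lambda/2$. Choose $i>j$ with $m=m_i\in[3\lambda,9\lambda/2]$.

Let $A$ have pmf $e_j$. Let $W$ have the log-concave pmf $q=d_j*\dots*d_{i-1}*e_i$, whose mean is $m$. Put

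$$k(x)=\mathbb P(W>x)-\mathbb P(A>x).$$

By (2), $k\ge0$, and its sum is $m-\alpha_j>0$. Its increments are $k(x)-k(x-1)=e_j(x)-q(x)$, so those of $g_{j-1}*k$ are $f_j-f_i$. By (3), $g_{j-1}*k$ is non-decreasing on $(-\infty,t]$.

*Step 3: $k$ satisfies (6).* Let $x>x_0$, so that $x>4m$. If $q(x)=0$, then $x$ lies above the support of $q$, and $k(x-1)=k(x)=0$. Suppose that $q(x)>0$. Since $e_j\preceq q$ and $\mathbb EW^2\le2m^2$,

$$\lambda\ge\sum_{u\le x}u\,e_j(u)\ge\frac{e_j(x)}{q(x)}\sum_{u\le x}u\,q(u)\ge\frac{e_j(x)}{q(x)}\Big(m-\frac{2m^2}{x}\Big)\ge\frac{e_j(x)}{q(x)}\cdot\frac m2.$$

The hazard rate $h$ of $W$ is non-decreasing, so

$$\tfrac34\le\mathbb P(W\le x)=\sum_{u=1}^xh(u)\,\mathbb P(W\ge u)\le m\,h(x).$$

Combining these two bounds,

$$k(x-1)-k(x)=q(x)-e_j(x)\ge\Big(1-\frac{2\lambda}m\Big)\frac3{4m}\,\mathbb P(W\ge x)\ge\frac{k(x-1)}{12\lambda}.$$

The last step uses $(m-2\lambda)/m^2\ge1/(9\lambda)$, valid for $3\lambda\le m\le6\lambda$. This proves (6) for $k$.

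*Step 4: conclusion.* We now have $g_{j-1}*k\preceq g_{j-1}*y$. By Lemma 1(iv), $g_{j-1}*y$ is non-decreasing on $(-\infty,t]$. Its factors $d_1,\dots,d_{j-1},y$ are all $\preceq y$. Lemma 3 gives $t\le L_{j-1}+2\eta<L_{j-1}+60\lambda$. ∎

The example after Proposition 2 shows that the order $\lambda$ is optimal. The constant 60 has not been optimized. Combining the theorem with Proposition 1 gives a characterization.

**Theorem 2.** Let $\Lambda\subset[1,\infty)$ be bounded. Let $(d_l)_{l\in\Lambda}$ be log-concave pmfs, not all point masses, and let $w$ be positive weights. The timing error is bounded uniformly over all scores in $\Lambda$ and all times if and only if

1. each $d_l$ has mean $l$, and
2. $l\,w(l)$ is constant on $\Lambda$.

In particular, if $\Lambda$ has at least two elements, no such model makes the ordinary Forward estimation exactly coherent on all scores.

*Proof.* Sufficiency is Theorem 1. Conversely, a bounded error on the constant score $l,l,\dots$ forces $\hat s_t/t\to1/l$, so Proposition 1(a) gives condition 1. Choose $a$ such that $d_a$ is not a point mass. Its support is an interval, so Proposition 1(b) applies and gives $bw(b)=aw(a)$ for every $b\in\Lambda$. ∎

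The closest earlier result is the ordering (2) from [1], which belongs to the total positivity theory of convolutions of Karlin and Proschan [8]. That ordering is unchanged by any reweighting of the states, so it cannot tell the estimators of Theorem 2 apart. Lemmas 2 and 3 are tools in the spirit of Darroch's rule [5], and the summation by parts in Lemma 2 is the standard one of Stein's method and the zero-bias transformation [9].

The program of [1] is also developed in [10, 11], notably through Lévy processes and total positivity. I could not consult those two texts. As I recall, they discuss Poisson priors, so I claim no priority for the Poisson case of Proposition 3. I know of no earlier form of Proposition 2 or of Theorems 1 and 2.

## CONCLUSION & PERSPECTIVES

Under non-discriminative observation, log-concavity controls the timing of the decoded states as well as their order. Two prescriptions give an error that does not grow along a score with bounded durations: match each mean to the nominal duration, and divide each state probability by that duration. On identical events the error is at most one state, and the priors of Proposition 3 remove it entirely.

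This paper does not determine the best constant in Theorem 1, nor the full class of priors that are exactly coherent on identical events. Sums of Bernoulli variables with unequal parameters are natural candidates for that class. The effect of the normalization under informative observations also remains to be studied.

## REFERENCES

1. P. Cuvillier, Time-coherency of Bayesian priors on transient semi-Markov chains for audio-to-score alignment, *MaxEnt 2014*, hal-01080235.
2. S. Karlin, *Total Positivity*, Stanford University Press, 1968.
3. M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.
4. B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954.
5. J. N. Darroch, On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* 35 (1964).
6. K. Jogdeo and S. M. Samuels, Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, *Ann. Math. Statist.* 39 (1968).
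7. W. Hoeffding, On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* 27 (1956).
8. S. Karlin and F. Proschan, Pólya type distributions of convolutions, *Ann. Math. Statist.* 31 (1960).
9. L. Goldstein and G. Reinert, Stein's method and the zero bias transformation with application to simple random sampling, *Ann. Appl. Probab.* 7 (1997).
10. P. Cuvillier and A. Cont, Coherent time modeling of semi-Markov models with application to real-time audio-to-score alignment, *IEEE MLSP*, 2014.
11. P. Cuvillier, *On temporal coherency of probabilistic models for audio-to-score alignment*, PhD thesis, Université Pierre et Marie Curie, 2016.
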